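\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\allowdisplaybreaks

\begin{document}
\title[Wrong-sign bounds for fBm-OU processes]{Universal Wrong-Sign Bounds for the Least Squares Estimation of Fractional Ornstein-Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a non-explosive Ornstein-Uhlenbeck process driven by a fractional Brownian motion, we bound the probability that the least squares estimator of the drift $\theta\ge0$ falls below $-x\le 0$. It is at most $C\,P(Z^2>2(\theta+x)T)$ for the divergence estimator and at most $C\,P(Z^2>2xT)$ for the pathwise estimator, where $Z$ is standard Gaussian and $C$ is an absolute constant. The bounds hold for every horizon $T$, every Hurst parameter $H$, and in fact every Gaussian noise with stationary increments. The first has the exact order as $H\to0$ when $x\le\theta$. The second has the exact order at $H=\frac12$, and for $\theta>0$ it has the exact exponent at every $H$. The main ingredient is a self-normalized inequality. In particular, the last value of any centered stationary Gaussian sequence, divided by the root mean square of the sample, has a standard Gaussian tail bound up to an absolute factor.
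\end{abstract}
\maketitle

\section{Introduction}
Consider the Ornstein-Uhlenbeck process
\begin{equation}\label{ou}
\dif X_t=-\theta X_t\,\dif t+\dif G_t,\qquad X_0=0,
\end{equation}
observed on $[0,T]$. By a \emph{noise} $G=(G_t)_{t\in\R}$ we mean a centered Gaussian process, not identically zero, with continuous paths, stationary increments and $G_0=0$. The main example is the fractional Brownian motion $B^H$ with $H\in(0,1)$. Put $Q_T=\int_0^TX_t^2\,\dif t$.

The least squares estimator $-\int_0^TX_t\,\dif X_t/Q_T$ has two versions. With the divergence integral (Hu and Nualart 2010; Hu, Nualart, and Zhou 2019) it equals
\begin{equation}\label{hat}
\hat\theta_T=\frac{c_T-\frac12X_T^2}{Q_T},\qquad c_T=\frac12\E X_T^2+\theta\,\E Q_T.
\end{equation}
This identity is recalled in Section~\ref{prelim}, and for a general noise we take it as the definition. The correction $c_T$ depends on $\theta$ and on the law of the noise. Without it one gets the pathwise version, which can be computed from the data:
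\begin{equation}\label{bar}
\bar\theta_T=-\frac{X_T^2}{2Q_T}.
\end{equation}
For $G=B^H$, the estimator $\bar\theta_T$ is consistent in the explosive case $\theta<0$ (Belfadli, Es-Sebaiy, and Ouknine 2011; Kukush, Mishura, and Ralchenko 2017). When $\theta>0$, the ergodic theorem shows that $-2T\bar\theta_T$ converges in law to the square of a standard Gaussian variable.

For $\theta>0$ and $H\in(0,\frac12)$, Chen and Li 2018 obtained the Berry-Ess\'een bound $C_{\theta,H}T^{-((1-2H)\wedge\frac12)}$ for $\hat\theta_T$, and Chen and Gu 2022 improved the rate to $T^{-1/2}$. One step in Chen and Li 2018 is to show that the boundary kernel $h_T$, which represents $X_T^2-\E X_T^2$, is negligible. Yet by \eqref{hat} this term is the only part of the numerator which is observed, and the only one which can make the estimate negative. This suggests the following question. \emph{How likely is it that the boundary term makes a stable process look explosive at rate $x$, and how does this probability depend on $H$?}

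For $H=\frac12$, the large deviations of $\hat\theta_T$ are given in Florens-Landais and Pham 1999 and Bercu and Rouault 2002, and concentration inequalities in Bercu and Richou 2016. These works use martingales and explicit Laplace transforms, as does the study of the fractional maximum likelihood estimator in Bercu, Coutin, and Savy 2011. Deviation inequalities and moderate deviations for a fixed Hurst parameter are given in Jiang, Liu, and Wang 2019. We have not found in the literature the exponent of the above probability for $H\neq\frac12$, or an exponential bound valid for all noises.

We show that there is a sharp bound in which the noise plays no role at all. Let $Z$ be a standard Gaussian random variable and write
\[
\Psi(w)=P(Z^2>w),\qquad w\ge0.
\]

\begin{thm}\label{main}
There is an absolute constant $C$ such that for every noise $G$ and all $\theta\ge0$, $T>0$ and $x\ge0$,
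\begin{align}
P(\hat\theta_T<-x)&\le C\,\Psi\big(2(\theta+x)T\big),\label{main1}\\
P(\bar\theta_T<-x)&\le C\,\Psi(2xT).\label{main2}
\end{align}
If $2xT>1$, one also has the explicit bound
\begin{equation}\label{main3}
P(\bar\theta_T<-x)\le e\sqrt{2xT}\,e^{-xT}.
\end{equation}
\end{thm}

\begin{thm}\label{sharp}
Let $G=B^H$.
\begin{itemize}
\item[(i)] If $H=\frac12$, then $P(\bar\theta_T<-x)\ge\Psi(2xT)$ for all $\theta\ge0$ and $T,x>0$.
\item[(ii)] There is an absolute constant $c>0$ such that for all $\theta,T>0$ and $x\ge0$,
\[
\liminf_{H\to0}P(\hat\theta_T<-x)\ge c\,\sqrt{\frac{\theta}{\theta+x}}\;\Psi\big(2(\theta+x)T\big).
\]
\item[(iii)] For every $H\in(0,1)$ and $\theta,x>0$,
\begin{align*}
\lim_{T\to\infty}\frac1T\log P(\bar\theta_T<-x)&=-x,\\
\lim_{T\to\infty}\frac1T\log P(\hat\theta_T<-x)&=-x-H\Gamma(2H)\theta^{1-2H}\frac{s_x}{2x},
\end{align*}
where $s_x$ is the unique solution of $\ell(s)=2x$, and
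\begin{equation}\label{ell}
\ell(s)=\frac1{2\pi}\int_\R\log\big(1+sS(\omega)\big)\dif\omega,\qquad
S(\omega)=\Gamma(2H+1)\sin(\pi H)\frac{\abs{\omega}^{1-2H}}{\theta^2+\omega^2}.
\end{equation}
\end{itemize}
\end{thm}

Thus the tail of $-2T\bar\theta_T$ never exceeds $C$ times the tail of $Z^2$, at any level or horizon. Up to that factor, Brownian noise is the worst one for $\bar\theta_T$, and the exponent is the same for all $H$. For $\hat\theta_T$ the exponent depends on $H$, and the worst case lies at the rough end. For $\theta>0$ and $0\le x\le\theta$ we get, up to absolute constants,
\[
\sup_{G}P(\hat\theta_T<-x)\asymp\sup_{0<H<1/2}P(\hat\theta_T<-x)\asymp\frac{e^{-(\theta+x)T}}{\sqrt{1+(\theta+x)T}}.
\]
For $x>\theta$ our upper and lower bounds for $\hat\theta_T$ differ by a factor of order $\sqrt{x/\theta}$, which does not depend on $T$. At $H=\frac12$ one has $\ell(s)=\sqrt{\theta^2+s}-\theta$, and (iii) recovers the exponent $\theta+2x$ of Florens-Landais and Pham 1999.

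Theorem~\ref{main} follows from an inequality in discrete time, which also covers observations of \eqref{ou} on a regular grid of any mesh.

\begin{thm}\label{disc}
Let $(\xi_k)_{k\ge1}$ be any centered stationary Gaussian sequence, let $\abs{\rho}\le1$, and put $V_0=0$, $V_k=\rho V_{k-1}+\xi_k$. For all $n\ge1$ and $a,y\ge0$,
\begin{equation}\label{disc1}
P\Big(V_n^2>a\,\E V_n^2+\frac yn\sum_{k=1}^nV_k^2\Big)\le C\,\Psi(a+y),
\end{equation}
where $C$ is an absolute constant. If $y>1$, the left side is also at most $e\sqrt y\,e^{-y/2}\Psi(a)$.
\end{thm}

For $\rho=a=0$ this reads
\[
P\Big(\abs{\xi_n}>z\Big(\frac1n\sum_{k=1}^n\xi_k^2\Big)^{1/2}\Big)\le C\,P(\abs Z>z),\qquad z\ge0.
\]
No mixing or ergodicity is assumed, so the empirical variance need not be close to the true one. The inequality has the same form as the bound of Pinelis 1994 for self-normalized sums of independent symmetric variables, although the proofs are unrelated.

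The tests for the sign of $\theta$ in Moers 2012 and in Kukush, Mishura, and Ralchenko 2017 are designed for fractional Brownian noise. Theorem~\ref{main} gives a finite-sample test which needs no knowledge of the covariance of the noise, not even its scale.

\begin{corollary}\label{test}
Fix $y>1$, and reject the hypothesis $\theta\ge0$ when $TX_T^2>yQ_T$. For every noise and every $T$, the probability of a false rejection is at most $e\sqrt y\,e^{-y/2}$, which is less than $0.05$ for $y=10.4$. If $\theta=-\beta$ with $2\beta T>y$, then for every noise the probability of not rejecting is at most
\[
\frac{2(1+\sqrt y)}{1-\sqrt{y/(2\beta T)}}\;e^{-\beta T}.
\]
\end{corollary}

The noise $G_t=tZ$ shows the limits of Theorem~\ref{main}. If $\theta>0$, then $\hat\theta_T\to\theta/Z^2$, so $P(\hat\theta_T<\varepsilon)$ does not tend to zero for any $\varepsilon>0$. Hence the restriction $x\ge0$ is necessary. If $\theta=0$, then $-2T\bar\theta_T=3$. Hence $C\ge1/\Psi(3)>12$ in \eqref{main2}, and the factor $e$ in \eqref{main3} cannot be lowered below $e^{3/2}/\sqrt3>2.58$. Our proof gives a value of $C$ far above $12$, and we do not know the best one.

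Section~\ref{prelim} contains the tools and the idea of the proof. The upper bounds are proved in Section~\ref{upper}, and Theorem~\ref{sharp} in Section~\ref{lower}. From now on $C$ denotes an absolute constant which may change at each occurrence.

\section{Preliminary}\label{prelim}
The formula of Craig 1991, after the substitution $t=1/\sin^2\phi$, is
\begin{equation}\label{craig}
\Psi(w)=\frac2\pi\int_0^{\pi/2}e^{-w/(2\sin^2\phi)}\dif\phi=\frac1\pi\int_1^\infty e^{-wt/2}\frac{\dif t}{t\sqrt{t-1}}.
\end{equation}
The usual estimates of the Gaussian tail give, for $w\ge0$,
\begin{equation}\label{mills}
C^{-1}\frac{e^{-w/2}}{\sqrt{1+w}}\le\Psi(w)\le C\frac{e^{-w/2}}{\sqrt{1+w}},\qquad \Psi(w)\le C\,\Psi(w+6).
\end{equation}

The solution of \eqref{ou} is
\begin{equation}\label{sol}
X_t=G_t-\theta\int_0^te^{-\theta(t-r)}G_r\,\dif r,\qquad t\ge0.
\end{equation}
It is a nonzero Gaussian element of $L^2[0,T]$, so $Q_T>0$ almost surely. For $\theta\ne0$ the process $Y_t=\int_0^\infty e^{-r}(G_t-G_{t-r/\theta})\,\dif r$ is well defined, because $\E G_r^2=O(1+r^2)$. It is stationary, and
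\begin{equation}\label{stat}
X_t=Y_t-e^{-\theta t}Y_0 .
\end{equation}
In particular $\E Y_0^2>0$. If $G=B^H$ and $\theta>0$, then $\E Y_0Y_t=\frac1{2\pi}\int_\R e^{i\omega t}S(\omega)\dif\omega$ with $S$ as in \eqref{ell}, and $\E Y_0^2=H\Gamma(2H)\theta^{-2H}$ (Cheridito, Kawaguchi, and Maejima 2003).

Let us recall why \eqref{hat} holds for $G=B^H$. The divergence estimator is $\theta-I_2(F)/(2Q_T)$, where $I_2$ is the double Wiener-It\^o integral and $F(t,s)=e^{-\theta\abs{t-s}}$ on $[0,T]^2$ (Hu, Nualart, and Zhou 2019). With $k_r=e^{-\theta(r-\cdot)}\mathbf 1_{[0,r]}$ one has
\[
F=k_T\otimes k_T+2\theta\int_0^Tk_r\otimes k_r\,\dif r,\qquad I_2(k_r\otimes k_r)=X_r^2-\E X_r^2 .
\]
Here $k_T\otimes k_T$ is the kernel $h_T$. Thus $I_2(F)=X_T^2+2\theta Q_T-2c_T$, which is \eqref{hat}. It follows that
\begin{equation}\label{events}
\{\hat\theta_T<-x\}=\{X_T^2>2c_T+2xQ_T\},\qquad\{\bar\theta_T<-x\}=\{X_T^2>2xQ_T\}.
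\end{equation}

We now describe such events in general. Let $V$ be a centered Gaussian element of a separable Hilbert space, let $Q=\norm V^2$, and let $\eta$ be a limit in $L^2(\Omega)$ of continuous linear functionals of $V$. The Karhunen-Lo\`eve expansion gives independent standard Gaussian variables $Z_j$ such that
\[
Q=\sum_{j\ge1}\lambda_jZ_j^2,\qquad\eta=\sum_{j\ge1}b_jZ_j,\qquad\lambda_1\ge\lambda_2\ge\dots\ge0,
\]
where finite sequences are completed by zeros. For $s\ge0$ define
\begin{equation}\label{Du}
D(s)=\prod_j(1+s\lambda_j),\qquad N(s)=\sum_j\frac{s\lambda_j}{1+s\lambda_j},\qquad u(s)=\sum_j\frac{sb_j^2}{1+s\lambda_j}.
\end{equation}
Computing coordinate by coordinate, one finds
\begin{gather}
\E e^{-sQ/2}=D(s)^{-1/2},\qquad s\,\E\big[\eta^2e^{-sQ/2}\big]=u(s)D(s)^{-1/2},\label{lap}\\
u(s)=\min_f\big\{s\,\E(\eta-\langle f,V\rangle)^2+\norm f^2\big\}\le s\,\E\eta^2.\label{var}
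\end{gather}
For $0<t<1$ we have $u(s)-u(ts)=(1-t)\sum_j sb_j^2(1+s\lambda_j)^{-1}(1+ts\lambda_j)^{-1}$. Since $1+ts\lambda_j\ge t(1+s\lambda_j)$, this gives
\begin{equation}\label{incr}
(1-t)\,ts\,u'(ts)\le u(s)-u(ts)\le\frac{1-t}{t}\,s\,u'(s).
\end{equation}

The next proposition combines standard facts on rank one perturbations with \eqref{craig}.

\begin{prop}\label{rank}
Fix $v>0$ and put $p(\gamma)=P(\eta^2>\gamma+vQ)$ for $\gamma\ge0$. If $u(s)<v$ for all $s$, then $p(\gamma)=0$. Otherwise let $s_0$ be the unique solution of $u(s_0)=v$, and put $w=\gamma s_0/v$. Then $w\ge\gamma/\E\eta^2$, and there are numbers $\alpha_j\in[s_0\lambda_{j+1},s_0\lambda_j]$ such that $\Pi(t)=\prod_j(1+t\alpha_j)$ satisfies
\begin{gather}
(1-t)\Pi(t)=D(ts_0)\Big(1-\frac{u(ts_0)}v\Big),\qquad t\ge0,\label{Pi}\\
p(\gamma)=\frac1\pi\int_1^\infty e^{-wt/2}\,\Pi(t)^{-1/2}\frac{\dif t}{t\sqrt{t-1}}.\label{rep}
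\end{gather}
Consequently,
\begin{equation}\label{two}
\Psi\big(w+\log D(s_0)\big)\le p(\gamma)\le e^{-w/2}p(0).
\end{equation}
\end{prop}
\begin{proof}
The quadratic form $\eta^2-vQ$ is given by the trace class operator $B=b\otimes b-v\Lambda$ on $\ell^2$, where $\Lambda=\mathrm{diag}(\lambda_j)$. It has at most one positive eigenvalue, counted with multiplicity, and
\[
\det\Big(I-\frac svB\Big)=D(s)\Big(1-\frac{u(s)}v\Big).
\]
If $u<v$ everywhere, then $B\le0$ and $p(\gamma)=0$. Otherwise the positive eigenvalue is $v/s_0$. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the positive eigenvalues of $-\frac{s_0}vB=s_0\Lambda-\frac{s_0}v\,b\otimes b$, completed by zeros. The min-max principle gives $s_0\lambda_{j+1}\le\alpha_j\le s_0\lambda_j$, and the determinant at $s=ts_0$ gives \eqref{Pi}.

Diagonalizing $B$, we get $p(\gamma)=\E\Psi(w+\sum_j\alpha_jZ_j^2)$, so \eqref{rep} follows from \eqref{craig}. The bound on $w$ follows from \eqref{var}. Finally, for $t\ge1$ we have $e^{-wt/2}\le e^{-w/2}$ and $\Pi(t)\le D(ts_0)\le D(s_0)^t$, which gives \eqref{two}.
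\end{proof}

The idea of the proof of Theorem~\ref{disc} is as follows. Stationarity forces the deficit $\Delta=\log D+1-nu$ to be nonnegative, and this alone gives the exponent $y/2$. The resulting bound is too large by a factor of order $y$. To remove it, we show that the effective rank $N$ is at least of order $nu/(1+\Delta)$. So either the deficit is large, which gains a factor $e^{-\Delta/2}$, or $Q$ has about $y$ effective degrees of freedom, which gains the missing factor in \eqref{rep}.

\section{Proof of Theorems \ref{main} and \ref{disc}}\label{upper}
We work in the setting of Theorem~\ref{disc}, and use \eqref{Du} with $V=(V_1,\dots,V_n)$ and $\eta=V_n$. Let $\Sigma_k$ be the covariance matrix of $(V_1,\dots,V_k)$. Put
\[
D_k(s)=\det(I+s\Sigma_k),\quad D_0=1,\qquad U(s)=n\,u(s),\qquad\Delta(s)=\log D(s)+1-U(s),
\]
so that $D=D_n$. The argument $s>0$ is omitted when it is fixed. The proof rests on three lemmas. For $\rho=0$ the first one comes down to the classical monotonicity of ratios of Toeplitz determinants (Grenander and Szeg\H{o} 1958). The point is that the zero initial condition costs only a factor $e$, even when $\abs\rho=1$.

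\begin{lem}\label{det}
One has $0\le u<1$, and $\log D_k\le\Delta+ku$ for $0\le k\le n$. In particular $\Delta\ge0$.
\end{lem}
\begin{proof}
By Cramer's rule, $D_{k-1}/D_k$ is the last diagonal entry of $(I+s\Sigma_k)^{-1}$, which lies in $(0,1]$. So $D_k$ is nondecreasing in $k$. By \eqref{Du}, $u$ is the last diagonal entry of $s\Sigma_n(I+s\Sigma_n)^{-1}$. Hence
\begin{equation}\label{cramer}
1-u=D_{n-1}/D_n .
\end{equation}

Let $\Gamma_k$ be the covariance matrix of $(\xi_1,\dots,\xi_k)$. Let $L_k$ be the bidiagonal matrix with $1$ on the diagonal and $-\rho$ just below it. Then $L_k\Sigma_kL_k^\top=\Gamma_k$, so $D_k=\det(L_kL_k^\top+s\Gamma_k)$. Add $\rho^2$ to the first diagonal entry of $L_kL_k^\top+s\Gamma_k$. The result is the covariance matrix of $k$ consecutive terms of the stationary sequence
\[
\varepsilon_j-\rho\varepsilon_{j-1}+\sqrt s\,\xi_j,
\]
where $(\varepsilon_j)$ is a standard Gaussian white noise independent of $(\xi_j)$. Call its determinant $m_k$, and set $m_0=1$, $m_{-1}=0$ and $p_k=m_{k-1}/m_k$. Expanding in the first entry gives $D_k=m_k-\rho^2m_{k-1}$, and so
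\begin{equation}\label{mk}
D_k=m_k(1-\rho^2p_k),\qquad m_k=\sum_{i=0}^k\rho^{2i}D_{k-i}.
\end{equation}
For $k\ge1$, $1/p_k$ is the mean square error in predicting a term of the stationary sequence from the $k-1$ preceding terms. Hence $p_0\le p_1\le\cdots$. By \eqref{cramer} and \eqref{mk},
\begin{equation}\label{pk}
1-u=p_n\,\frac{1-\rho^2p_{n-1}}{1-\rho^2p_n}\ge p_n\ge p_i,\qquad i\le n.
\end{equation}

We must show that $D_n\ge D_ke^{u(n-k)-1}$. This is clear if $u(n-k)\le1$. Otherwise put $d=\lceil1/u\rceil-1$, so that $ud<1\le u(d+1)$ and $k+d<n$. By \eqref{mk} and \eqref{pk},
\begin{align*}
D_n&\ge(1-\rho^2+\rho^2u)\,(1-u)^{-(n-k-d)}\,m_{k+d}\\
&\ge e^{u(n-k)-1}D_k\,(1-\rho^2+\rho^2u)\sum_{i=0}^d\rho^{2i}.
\end{align*}
Since $\rho^2\le1$, we have
\[
(1-\rho^2+\rho^2u)\sum_{i=0}^d\rho^{2i}\ge1-\rho^{2d+2}+u(d+1)\rho^{2d+2}\ge1.\qedhere
\]
\end{proof}

\begin{lem}\label{eff}
If $U\ge4$, then $U\le296(1+\Delta)N$.
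\end{lem}
\begin{proof}
Put $\sigma_i=(\E V_i^2)^{1/2}$ and $A(k)=\sum_{i=1}^k\sigma_i^2=\operatorname{tr}\Sigma_k$.

Step 1. Growth of $A$. The variable $V_{i+l}-\rho^lV_i$ has the same law as $V_l$. Hence $\sigma_{i+l}\le\sigma_i+\sigma_l$. For an integer $r\ge1$, the identity $i=\sum_{l=0}^{r-1}\lfloor(i+l)/r\rfloor$ then gives
\[
\sigma_i^2\le r\sum_{l=0}^{r-1}\sigma^2_{\lfloor(i+l)/r\rfloor}.
\]
Sum over $1\le i\le rk$. For fixed $l$, the index $\lfloor(i+l)/r\rfloor$ is at most $k$ and takes each value at most $r$ times. Thus
\begin{equation}\label{cube}
A(rk)\le r^3A(k).
\end{equation}

Step 2. A bound on the eigenvalues. Fix $1\le j\le n$ and put $m=\lceil j/2\rceil$. Split $\{1,\dots,n\}$ into $m$ blocks of consecutive integers, each of length at most $\lceil n/m\rceil$. On the block which starts at $i+1$, approximate $V_{i+l}$ by $\rho^lV_i$. As $V_0=0$, the approximating vector lies in a deterministic subspace of dimension at most $m-1$. Its total mean square error is at most $mA(\lceil n/m\rceil)$. By the optimality of principal components, and since $j\ge2m-1$,
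\begin{equation}\label{pca}
m\lambda_j\le\sum_{i\ge m}\lambda_i\le mA(\lceil n/m\rceil).
\end{equation}
Take $k=\lceil1/u\rceil$ and $r=\lceil2U/j\rceil$. Then $k\le n$, $ku\le2$ and $rk\ge2n/j\ge n/m$. So \eqref{pca}, \eqref{cube} and Lemma~\ref{det} give
\begin{equation}\label{eig}
1+s\lambda_j\le r^3\big(1+sA(k)\big)\le r^3D_k\le\Big(1+\frac{2U}j\Big)^3e^{2+\Delta}.
\end{equation}

Step 3. Summation. Let $J$ be the number of indices with $s\lambda_j>1$. Then
\[
J+\sum_{j>J}s\lambda_j=\sum_j\min(s\lambda_j,1)\le2N .
\]
Use \eqref{eig} and $\log(1+z)\le\sqrt z$ for $j\le J$, and $\log(1+z)\le z$ for $j>J$. We obtain
\[
\log D\le J(2+\Delta)+6\sqrt{2UJ}+\sum_{j>J}s\lambda_j\le2N(2+\Delta)+12\sqrt{UN}.
\]
Now $\log D\ge U-1\ge\frac34U$ and $12\sqrt{UN}\le\frac14U+144N$. Hence $\frac12U\le(148+2\Delta)N$.
\end{proof}

\begin{lem}\label{der}
For all $s>0$, $\;sU'(s)\ge\frac12N(s)-\Delta(s)$.
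\end{lem}
\begin{proof}
The function $\log D$ is concave with derivative $N(s)/s$. Since $\Delta(s/2)\ge0$,
\[
U(s/2)\le\log D(s/2)+1\le\log D(s)+1-\tfrac12N(s)=U(s)+\Delta(s)-\tfrac12N(s).
\]
On the other hand, \eqref{incr} with $t=\frac12$ gives $U(s)-U(s/2)\le sU'(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{disc}]
Let $p$ be the left side of \eqref{disc1}. Clearly $p\le\Psi(a)$, so \eqref{disc1} holds for $y\le5$ by \eqref{mills}.

Let $y>1$, and apply Proposition~\ref{rank} with $v=y/n$ and $\gamma=a\,\E V_n^2$. We may assume that $s_0$ exists, so that $U(s_0)=y$ and $w\ge a$. Choose $t_1\in(0,1)$ such that $s_1=t_1s_0$ satisfies $U(s_1)=y-1$. In the rest of the proof $\Delta=\Delta(s_1)$ and $N=N(s_1)$. By \eqref{Pi},
\begin{equation}\label{Pit1}
\Pi(t_1)=\frac{D(s_1)}{y(1-t_1)}=\frac{e^{y-2+\Delta}}{y(1-t_1)}.
\end{equation}
In particular $\Pi(t)\ge e^{y-2}/y$ for $t\ge1$. Then \eqref{rep} and \eqref{craig} give $p\le e\sqrt y\,e^{-y/2}\Psi(a)$, which is the explicit bound.

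Now let $y\ge5$. Lemma~\ref{eff} gives
\begin{equation}\label{Nlow}
N\ge\frac{y}{370(1+\Delta)} .
\end{equation}
By the first inequality in \eqref{incr} and Lemma~\ref{der},
\[
1=U(s_0)-U(s_1)\ge(1-t_1)\,s_1U'(s_1)\ge(1-t_1)\big(\tfrac12N-\Delta\big).
\]
Thus $(1-t_1)N\le2(1+\Delta)$. With \eqref{Pit1} and \eqref{Nlow}, this yields
\begin{equation}\label{Pilow}
\Pi(t_1)\ge\frac{e^{y-2+\Delta}}{740(1+\Delta)^2}.
\end{equation}

The function $\log\Pi(t)$ is convex in $\log t$. Since $t_1\alpha_j\ge s_1\lambda_{j+1}$, its slope at $t_1$ is
\[
\nu:=\sum_j\frac{t_1\alpha_j}{1+t_1\alpha_j}\ge\max(N-1,0).
\]
Hence $\Pi(t)\ge\Pi(t_1)\,t^\nu$ for $t\ge1$. Also $e^{-wt/2}\le e^{-at/2}\le e^{-a/2}t^{-a/2}$. Put $\kappa=1+\frac12(a+\nu)$. By \eqref{rep} and Bernoulli's inequality,
\[
p\le\frac{e^{-a/2}}{\pi\sqrt{\Pi(t_1)}}\int_1^\infty\frac{\dif t}{t^{\kappa}\sqrt{t-1}}
\le\frac{e^{-a/2}}{\pi\sqrt{\Pi(t_1)}}\int_0^\infty\frac{\dif z}{(1+\kappa z)\sqrt z}
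=\frac{e^{-a/2}}{\sqrt{\kappa\,\Pi(t_1)}}.
\]
By \eqref{Nlow}, $\kappa\ge\frac12(1+a+N)\ge(1+a+y)/(740(1+\Delta))$. Together with \eqref{Pilow}, this gives
\[
p\le740\,e\,(1+\Delta)^{3/2}e^{-\Delta/2}\,\frac{e^{-(a+y)/2}}{\sqrt{1+a+y}}.
\]
The factor $(1+\Delta)^{3/2}e^{-\Delta/2}$ is bounded for $\Delta\ge0$, so \eqref{mills} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $h=T/n$, $\rho=e^{-\theta h}$ and $V_k=X_{kh}$. By \eqref{sol}, $\xi_k=V_k-\rho V_{k-1}$ is a fixed linear functional of $(G_{(k-1)h+r}-G_{(k-1)h})_{0\le r\le h}$. So $(\xi_k)$ is stationary. Moreover $V_n=X_T$, and $\frac1n\sum_{k\le n}V_k^2\to Q_T/T$ almost surely. Theorem~\ref{disc} with $y=2xT$ and Fatou's lemma give
\begin{equation}\label{cont}
P\big(X_T^2>a\,\E X_T^2+2xQ_T\big)\le C\,\Psi(a+2xT),\qquad a\ge0.
\end{equation}
In view of \eqref{events}, the case $a=0$ is \eqref{main2}. The bound \eqref{main3} follows in the same way.

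For \eqref{main1} we claim that $2c_T\ge\max(2\theta T-6,0)\,\E X_T^2$. We may assume that $\theta T>3$ and, by scaling, that $\E Y_0^2=1$. By \eqref{stat},
\[
(1-e^{-\theta t})^2\le\E X_t^2\le(1+e^{-\theta t})^2 .
\]
Therefore $2c_T\ge2\theta\int_0^T(1-2e^{-\theta t})\dif t\ge2\theta T-4$, and
\[
\frac{2c_T}{\E X_T^2}\ge(2\theta T-4)(1-2e^{-\theta T})\ge2\theta T-6.
\]
This proves the claim. Now take $a=\max(2\theta T-6,0)$ in \eqref{cont} and use \eqref{events} and \eqref{mills}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{test}]
The first statement is \eqref{main3}. Let $\theta=-\beta$, and normalize $\E Y_0^2=1$. Put
\[
\delta=\frac{e^{-\beta T}}{1-\sqrt{y/(2\beta T)}},\qquad\epsilon=\delta(1+\sqrt y).
\]
We must bound the probability of not rejecting by $2\epsilon$, so we may assume that $\epsilon\le\frac12$. Write $\norm\cdot$ for the norm of $L^2[0,T]$. If $TX_T^2\le yQ_T$, then \eqref{stat} and the triangle inequality give
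\[
\abs{Y_0}\le\delta\big(\abs{Y_T}+\sqrt{y/T}\,\norm Y\big).
\]
Write $Y_t=r(t)Y_0+Y_t'$, where $Y'$ is independent of $Y_0$, $\abs{r(t)}\le1$ and $\E (Y_t')^2\le1$. The last inequality implies
\[
(1-\epsilon)\abs{Y_0}\le R:=\delta\big(\abs{Y'_T}+\sqrt{y/T}\,\norm{Y'}\big).
\]
Since $R$ is independent of $Y_0$, we have $P(\abs{Y_0}\le2R)\le2\,\E R\le2\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{lower}
Let $G=B^H$. Denote by $\mathcal D_T$ and $u_T$ the functions $D$ and $u$ of \eqref{Du} for $V=X\in L^2[0,T]$ and $\eta=X_T$. For a stationary process, the two limits in the next lemma are Szeg\H{o}'s theorem and the filtering formula of Yovits and Jackson 1955. We give a proof which covers the zero initial condition and unbounded $S$.

\begin{lem}\label{lim}
Let $\theta>0$. For every $s>0$, both $u_T(s)$ and $\frac1T\log\mathcal D_T(s)$ tend to $\ell(s)$ as $T\to\infty$.
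\end{lem}
\begin{proof}
Step 1. Discretize as in the proof of Theorem~\ref{main}. By \eqref{lap} and dominated convergence, $D_n(hs)\to\mathcal D_T(s)$ and $U(hs)\to Tu_T(s)$ as $n\to\infty$. So Lemma~\ref{det} gives
\[
Tu_T(s)\le\log\mathcal D_T(s)+1 .
\]
It remains to show that $\limsup\frac1T\log\mathcal D_T(s)\le\ell(s)\le\liminf u_T(s)$.

Step 2. The upper limit. Put $S_T(\omega)=\frac1T\E\big|\int_0^Te^{-i\omega t}X_t\,\dif t\big|^2$. Apply Hadamard's inequality to the determinant $\mathcal D_T(s)$ in the orthonormal basis $T^{-1/2}e^{i(\omega+2\pi k/T)t}$, $k\in\mathbb Z$, and average over $\omega\in[0,2\pi/T]$. This gives
\[
\frac1T\log\mathcal D_T(s)\le\frac1{2\pi}\int_\R\log\big(1+sS_T(\omega)\big)\dif\omega .
\]
The function $S_T^Y$ obtained by replacing $X$ with $Y$ is a Fej\'er mean of $S$, so it tends to $S$ in $L^1(\R)$. By \eqref{stat} and Plancherel's identity,
\[
\int_\R\Big(\sqrt{S_T}-\sqrt{S_T^Y}\Big)^2\dif\omega\le\frac{2\pi}T\,\E\int_0^T(X_t-Y_t)^2\dif t\le\frac{\pi\,\E Y_0^2}{\theta T}.
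\]
Hence $S_T\to S$ in $L^1(\R)$, and the upper limit follows.

Step 3. The lower limit. For $f\in L^2(\R_+)$ write $\hat f(\omega)=\int_0^\infty e^{-i\omega r}f(r)\dif r$. Write the minimizer in \eqref{var} as $t\mapsto f_T(T-t)$, and extend $f_T$ by zero to $\R_+$. The norms $\norm{f_T}^2\le s\,\E X_T^2$ are bounded in $T$. By \eqref{stat},
\[
u_T(s)=\frac1{2\pi}\int_\R\Big(sS\,\big|1-\hat f_T-q_Te^{-i\omega T}\big|^2+|\hat f_T|^2\Big)\dif\omega,
\]
where $q_T=e^{-\theta T}-\int_0^Tf_T(r)e^{-\theta(T-r)}\dif r$ is bounded. Choose a sequence $T\to\infty$ along which $u_T(s)$ tends to its lower limit and $f_T$ tends weakly to some $f\in L^2(\R_+)$. Let $S^M=\min(S,M)$. By the Riemann-Lebesgue lemma, $\sqrt{S^M}e^{-i\omega T}\to0$ weakly in $L^2(\R)$. Weak lower semicontinuity of the norm gives
\[
\liminf_{T\to\infty}u_T(s)\ge\mathcal J(f):=\frac1{2\pi}\int_\R\Big(sS^M|1-\hat f|^2+|\hat f|^2\Big)\dif\omega .
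\]

We claim that $\mathcal J(f)\ge\frac1{2\pi}\int_\R\log(1+sS^M)\dif\omega$ for all $f$. As $\mathcal J$ is continuous on $L^2(\R_+)$, we may take $f\in C_c^\infty(0,\infty)$. Since $z-1\ge\log z$, the integrand of $\mathcal J(f)$ is
\[
(1+sS^M)|1-\hat f|^2-1+2\operatorname{Re}\hat f\ \ge\ \log(1+sS^M)+2\log|1-\hat f|+2\operatorname{Re}\hat f .
\]
Here $\int_\R\hat f\,\dif\omega=2\pi f(0)=0$. The function $1-\hat f$ is entire and bounded in the lower half-plane, and $\log|1-\hat f|$ is integrable on $\R$. By subharmonicity,
\[
\pi R\log|1-\hat f(-iR)|\le\int_\R\frac{R^2}{R^2+\omega^2}\log|1-\hat f(\omega)|\,\dif\omega,\qquad R>0 .
\]
As $\hat f(-iR)$ decays exponentially, letting $R\to\infty$ gives $\int_\R\log|1-\hat f|\,\dif\omega\ge0$. This proves the claim. Letting $M\to\infty$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
(i) Put $\mu=\sqrt{\theta^2+s}$. Girsanov's theorem and the Cameron-Martin formula (Revuz and Yor 1999, Chapter XI) give the classical identity
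\[
\E\exp\Big(-\frac z2X_T^2-\frac s2Q_T\Big)=e^{\theta T/2}\Big(\cosh\mu T+\frac{\theta+z}\mu\sinh\mu T\Big)^{-1/2},\qquad z\ge0 .
\]
By \eqref{lap},
\[
\mathcal D_T(s)=e^{-\theta T}\Big(\cosh\mu T+\frac\theta\mu\sinh\mu T\Big),\qquad
u_T(s)=\frac s{\theta+\mu\coth\mu T}=\frac{\partial}{\partial T}\log\mathcal D_T(s).
\]
The function $u_T(s)$ is unbounded in $s$, so $u_T(s_0)=2x$ has a solution. It is increasing in $T$, so
\[
\log\mathcal D_T(s_0)=\int_0^Tu_t(s_0)\,\dif t\le2xT .
\]
Now apply the lower bound in \eqref{two} with $v=2x$ and $\gamma=0$.

\smallskip
(ii) The estimator does not change when the noise is multiplied by a constant, so we take $G=\sqrt2B^H$. As $H\to0$, $\E G_tG_r\to1+\mathbf 1_{\{t=r\}}$ boundedly on $(0,T]^2$. Put $\varphi(t)=e^{-\theta t}$. By \eqref{sol},
\[
\E X_tX_r\to\varphi(t)\varphi(r)+\mathbf 1_{\{t=r\}}\qquad\text{boundedly on }(0,T]^2 .
\]
Let $\tau=\norm\varphi^2=(1-e^{-2\theta T})/(2\theta)$, $\zeta=\langle X,\varphi\rangle/\tau$ and $X'=X-\zeta\varphi$. Then $Q_T=\tau\zeta^2+\norm{X'}^2$. Moreover $\E\zeta^2\to1$, $\E\zeta X'_T\to0$, and the covariance of $X'$ tends boundedly to $\mathbf 1_{\{t=r\}}$. So the mean of $\norm{X'}^2$ tends to $T$ and its variance tends to $0$. It follows that
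\[
(X_T,Q_T)\to\big(Z_1+e^{-\theta T}Z_0,\;T+\tau Z_0^2\big)\ \text{ in law},\qquad 2c_T\to2+2\theta T,
\]
with $Z_0,Z_1$ independent and standard Gaussian. Shifting $Z_1$ by a constant can only increase the tail of its square, and $2\tau\le1/\theta$. By \eqref{events} and the portmanteau theorem,
\[
\liminf_{H\to0}P(\hat\theta_T<-x)\ge\E\,\Psi\Big(2(\theta+x)T+2+\frac x\theta Z_0^2\Big).
\]
The event $Z_0^2\le\theta/(\theta+x)$ has probability at least $\frac12\sqrt{\theta/(\theta+x)}$. On this event the argument of $\Psi$ is at most $2(\theta+x)T+3$, so \eqref{mills} gives (ii).

\smallskip
(iii) The function $\ell$ is continuous and increases strictly from $0$ to $\infty$. The functions $u_T$ and $\mathcal D_T$ are increasing in $s$. By Lemma~\ref{lim}, the equation $u_T(s)=2x$ therefore has a solution $s_0(T)$ for large $T$, and
\[
s_0(T)\to s_x,\qquad\frac1T\log\mathcal D_T\big(s_0(T)\big)\to2x .
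\]
Let $\gamma_T\ge0$ satisfy $\gamma_T/T\to g$, and put $w_T=\gamma_Ts_0(T)/(2x)$. By \eqref{two} and \eqref{main2},
\[
\Psi\Big(w_T+\log\mathcal D_T\big(s_0(T)\big)\Big)\le P\big(X_T^2>\gamma_T+2xQ_T\big)\le Ce^{-w_T/2}\,\Psi(2xT).
\]
By \eqref{mills},
\[
\lim_{T\to\infty}\frac1T\log P\big(X_T^2>\gamma_T+2xQ_T\big)=-x-\frac{g\,s_x}{4x}.
\]
The choice $\gamma_T=0$ gives the first limit. For $\gamma_T=2c_T$, \eqref{stat} gives $g=2\theta\,\E Y_0^2=2H\Gamma(2H)\theta^{1-2H}$, and the second limit follows.
\end{proof}

\end{document}
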